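# On the number of network indices affected by an edge perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centrality indices defined by a matrix function $f(\mathcal A)$ react little to edge changes that occur far away. In a small-world network no node is far away, so we ask instead how many nodes can react. Let $\mathcal A$ be the normalized adjacency matrix of a simple undirected graph, and let $f(z)=\sum\theta_nz^n$ have nonnegative summable coefficients. Suppose that $m$ edges are added or removed, with no node isolated before or after. For $j\ge m$, we show that the worst case of the $j$-th largest centrality variation among the untouched nodes is, up to absolute constants,
$$\frac mj\sum_{n\ge2}\theta_n\min\Big\{1,\frac{nm}j\Big\}.$$
For the exponential and the resolvent this is an inverse-square law, which fails for weighted and for directed graphs. We then restrict to the nodes at distance at least $r$ from the perturbation and put $b=(j/m)^{1/r}$. For the exponential, the worst case is of order $(1+b)^{-2r}/(2r)!$, again with absolute constants. For the resolvent, it decays at the rate of a tree with branching number $b$, with constants depending only on the resolvent parameter. The previously known decay rates correspond to $b=1$.

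## 1. Introduction

The entries of a function of a network matrix are widely used to measure the importance of nodes and the ease of communication between them [9, 10]. They are expensive to compute, and network data change. It is therefore useful to know in advance which indices survive a modification of a few edges.

Pozza and Tudisco [12] answered this in terms of distance. Building on decay results for functions of sparse matrices [4], they proved that the variation of an entry decays exponentially with its distance from the modified edges. Schweitzer [13] obtained bounds of the same kind for Fréchet derivatives. A second line of work exploits the low rank of the perturbation. Beckermann, Kressner and Schweitzer [3] showed that the resulting change in the matrix function is well approximated by matrices of low rank. Related estimates exist for Katz centrality [2] and for invariant vectors of stochastic matrices [7].

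The small-world experiments in [12] suggest another question. Those networks have up to several thousand nodes and diameters between 10 and 17, so a distance bound takes only a few values, each shared by many nodes. The observed variations lie orders of magnitude below it. Can all these nodes be close to the bound at the same time? More precisely, if $m$ edges are changed, *how large can the $j$-th largest variation be?* To our knowledge this question has not been studied.

We answer it in the setting of those experiments, the normalized adjacency matrix of an unweighted undirected graph. Let $j\ge m$.

* For every $f$ with nonnegative summable coefficients, we determine the worst case over the untouched nodes up to absolute constants. We do this for centralities (Theorem 5.3) and for communicabilities (Theorem 5.4). If $f'(1)<\infty$, the $j$-th largest centrality variation is $O((m/j)^2)$, whatever the size and the degrees of the graph. Low rank alone gives only $O(m/j)$ (Proposition 5.9).
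* For geometrically decaying coefficients we give a bound in both $j$ and the distance (Theorem 5.6). It has the exact order for the exponential and for each fixed resolvent (Corollaries 5.7 and 5.8). It shows that the decay rates of [12] cannot be improved for the most affected node, and that they improve strictly as soon as $j/m$ is exponential in the distance.

Several ingredients are classical. Counting the large entries of a random-walk vector through its total mass is the basis of local PageRank algorithms [1]. Section 4 uses the dyadic argument of Rademacher and Menshov. Section 5.2 uses exponential weights in the manner of Combes and Thomas [6] and Davies [8], with an $\ell^p$ norm adapted to $j$. For $p=2$ these weights give rates of the Carne–Varopoulos type [5].

Section 2 fixes the notation, and Section 3 discusses a motivating example. Section 4 proves the estimates on matrix powers that we need. Section 5 contains the main results and the proofs of the upper bounds. Section 6 constructs the networks that attain them.

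## 2. Networks, matrix functions and edge perturbations

Unless stated otherwise, a graph $G=(V,E)$ is finite, undirected and unweighted, and has neither loops nor isolated nodes. It need not be connected. Let $A$ be its adjacency matrix and $D=\operatorname{diag}(d_k)$ its degree matrix. The transition matrix and the normalized adjacency matrix are
$$P=D^{-1}A,\qquad \mathcal A=D^{-1/2}AD^{-1/2}.$$
We consider functions
$$f(z)=\sum_{n\ge0}\theta_nz^n,\qquad \theta_n\ge0,\qquad f(1)<\infty. \tag{2.1}$$
The main examples are $\exp$ and the resolvent $R_\alpha(z)=(1-\alpha z)^{-1}$ with $0<\alpha<1$. The $f$-centrality of $k$ is $f(\mathcal A)_{kk}$, and the $f$-communicability of $k$ and $\ell$ is $f(\mathcal A)_{k\ell}$. Note that
$$f(\mathcal A)_{k\ell}=\sqrt{d_k/d_\ell}\;f(P)_{k\ell}. \tag{2.2}$$

An *$m$-edge perturbation* of $G$ is a graph $\tilde G$ on the same nodes whose edge set differs from $E$ in at most $m$ edges. A tilde marks the quantities of $\tilde G$. Let $S$ be the set of endpoints of the changed edges, and put
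$$V_r=\{k:\operatorname{dist}_G(k,S)\ge r\},\qquad \Delta_{k\ell}=|f(\tilde{\mathcal A})_{k\ell}-f(\mathcal A)_{k\ell}|,\qquad \Delta_k=\Delta_{kk}.$$
Thus $V_1$ is the set of untouched nodes, and it omits at most $2m$ nodes.

**Definition 2.1.** For positive integers $m,j,r$, let $\sigma_f(m,j,r)$ be the supremum, over all graphs and all their $m$-edge perturbations, of the $j$-th largest of the numbers $\Delta_k$, $k\in V_r$. Let $\sigma^{\rm com}_f(m,j)$ be the same supremum for the numbers $\Delta_{k\ell}$, $(k,\ell)\in V_1\times V_1$. The $j$-th largest of fewer than $j$ numbers is taken to be zero.

## 3. Motivations

For the exponential and $k\in V_r$, the results of [12, Section 5] give
$$\Delta_k=O\big((e/4r)^{2r}\big). \tag{3.1}$$
This bound does not depend on how many nodes $V_r$ contains.

Now take a star with $j$ leaves and join its center to a node elsewhere. The two-step return probability of each leaf drops from $1/j$ to $1/(j+1)$, a change of order $j^{-2}$. All the leaves are at distance one from $S$, yet each is hardly affected. The walk pays a factor $1/j$ to find the new edge and another factor $1/j$ to find its way back. We will see that, for the exponential, no graph spreads a perturbation over $j$ nodes more efficiently than this.

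Our examples use the following device. A *sink* is a node carrying $L$ pendant leaves, with $L$ large. Suppose that sinks are attached to a fixed graph, and to each other, by a fixed set of edges. For fixed $n$ and for $k,\ell$ in the fixed graph, the walks through a sink contribute $O(1/L)$ to $(P^n)_{k\ell}$. By (2.1) and dominated convergence, $f(P)_{k\ell}$ tends, as $L\to\infty$, to its value for the walk that is killed on entering a sink. The quantities in Definition 2.1 are suprema, so we may compute lower bounds in this limit.

## 4. Powers of reversible transition matrices

For vectors indexed by $V$, let $\langle v,w\rangle=\sum_kd_kv_kw_k$, $\|v\|_2^2=\langle v,v\rangle$ and $\|v\|_1=\sum_kd_k|v_k|$. For $X\subseteq V$, let $\operatorname{vol}X=\sum_{k\in X}d_k$. The matrix $P$ is self-adjoint for this inner product, and it preserves $\|\cdot\|_1$ on nonnegative vectors.

Fix $g\ge0$ and put $u_a=P^ag$. We would like the set where $\sup_au_a>\lambda$ to have volume $O(\|g\|_1/\lambda)$. For self-adjoint Markov operators this is false, by a counterexample of Ornstein [11]; see also [14]. We show that it holds when the supremum is replaced by a quadratic mean.

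**Lemma 4.1.** *For any set $\mathcal T$ of at most $2^i$ times and any $\lambda>0$,*
$$\operatorname{vol}\Big\{k:\max_{a\in\mathcal T}u_a(k)\ge\lambda\Big\}\le 2(2i+1)^2\,\|g\|_1/\lambda .$$

*Proof.* It suffices to prove the bound without the factor 2 for times of equal parity. Put $w_a=\min(u_a,\lambda)$ and
$$h(y)=\int_0^y\min(s,\lambda)\,ds,\qquad H_a=\sum_kd_kh(u_a(k)).$$
Then $0\le H_a\le\lambda\|g\|_1$. Since $0\le h''\le1$,
$$h(y)-h(y')-h'(y')(y-y')\ge\tfrac12\big(h'(y)-h'(y')\big)^2 .$$
Let $a\le c$ have equal parity, and let $Q=P^{c-a}$. Apply the inequality with $y=u_a(\ell)$ and $y'=u_c(k)$, multiply by $d_kQ_{k\ell}$, and sum over $k,\ell$. The linear term vanishes because $Qu_a=u_c$. Hence
$$2(H_a-H_c)\ge\|w_a\|_2^2+\|w_c\|_2^2-2\langle Qw_a,w_c\rangle .$$
The spectrum of $Q$ lies in $[0,1]$. By polarization, $2\langle Qw_a,w_c\rangle\le\frac12\|w_a+w_c\|_2^2$. Therefore
$$\|w_a-w_c\|_2^2\le4(H_a-H_c). \tag{4.1}$$

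List the times as $a_0\le\dots\le a_{2^i-1}$, repeating some if necessary. For $0\le s<i$, define a vector $Z_s\ge0$ entrywise by
$$Z_s^2=\sum_\nu\big(w_{a_{(\nu+1)2^s}}-w_{a_{\nu2^s}}\big)^2,$$
where the sum is over all $\nu\ge0$ with $(\nu+1)2^s<2^i$. Summing (4.1) telescopically gives $\|Z_s\|_2^2\le4\lambda\|g\|_1$. Expanding $l$ in binary shows that $w_{a_l}\le w_{a_0}+\sum_sZ_s$ for every $l$. Also $\|w_{a_0}\|_2^2\le\lambda\|g\|_1$. Thus
$$\big\|\max_lw_{a_l}\big\|_2\le(2i+1)\sqrt{\lambda\|g\|_1},$$
and Chebyshev's inequality gives the claim. ∎

**Lemma 4.2.** *There is an absolute constant $C_0$ with the following property. For every probability distribution $\pi$ on the nonnegative integers, the vector $U=(\sum_a\pi_au_a^2)^{1/2}$ satisfies*
$$\operatorname{vol}\{U>\lambda\}\le C_0\|g\|_1/\lambda\qquad(\lambda>0).$$

*Proof.* For $i\ge1$, let $X_i$ be the set of nodes $k$ with $\pi\{a:u_a(k)\ge2^i\lambda\}\ge8^{-i}$. Draw $8^i$ independent times from $\pi$. For each $k\in X_i$, with probability at least $1/2$ one of these times satisfies $u_a(k)\ge2^i\lambda$. Taking expectations in Lemma 4.1,
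$$\operatorname{vol}X_i\le4(6i+1)^2\,2^{-i}\|g\|_1/\lambda .$$
These bounds are summable in $i$. A node outside every $X_i$ satisfies
$$U(k)^2\le4\lambda^2+\sum_{i\ge1}4^{i+1}8^{-i}\lambda^2=8\lambda^2 .$$
Replacing $\lambda$ by $\lambda/3$ completes the proof. ∎

Long walks require a different estimate. Let $\|\cdot\|_*$ denote the trace norm.

**Lemma 4.3.** *If $X,Y$ are real symmetric matrices with spectra in $[-1,1]$, then $\|X^n-Y^n\|_*\le73\operatorname{rank}(X-Y)$ for all $n\ge1$.*

*Proof.* We use Cauchy's formula on the rhombus with vertices $\pm(1+1/n)$ and $\pm\mathrm i/2$. By symmetry it suffices to consider the side $z=(1-s)(1+1/n)+\mathrm is/2$, $0\le s\le1$. On this side
$$|dz|\le2.1\,ds,\qquad |z|^n\le e^{1-ns/2},\qquad \operatorname{dist}(z,[-1,1])\ge\max\Big\{\frac s2,\frac1n-2s\Big\}\ge\frac1{5n}.$$
By the resolvent identity, $(z-X)^{-1}-(z-Y)^{-1}$ has rank at most $\operatorname{rank}(X-Y)$. Its spectral norm is at most $10n$. The claim follows because $\frac{4}{2\pi}\cdot2.1\cdot10n\cdot\frac{2e}{n}<73$. ∎

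The matrix $\tilde{\mathcal A}-\mathcal A$ is supported on the rows and columns indexed by $S$, so its rank is at most $4m$. For every $f$ as in (2.1) we obtain
$$\sum_k\Delta_k\le\|f(\tilde{\mathcal A})-f(\mathcal A)\|_*\le292\,m\,f(1). \tag{4.2}$$

## 5. Main results

### 5.1. Bounds on the number of affected nodes

Let $\gamma_s$ be the number of changed edges at the node $s$, so that $\sum_s\gamma_s\le2m$. The matrices $K_a=P^aD^{-1}$ are symmetric and nonnegative. From now on,
$$u_a=K_a\gamma,\qquad \tilde u_a=\tilde K_a\gamma .$$
These are the vectors of Section 4 for $g=D^{-1}\gamma$ and $g=\tilde D^{-1}\gamma$. In both cases $\|g\|_1\le2m$.

**Lemma 5.1.** *For every node $k$,*
$$\Delta_k\le d_k\sum_{a,c\ge0}\theta_{a+c+1}\,\tilde u_a(k)\big(u_c(k)+u_{c+1}(k)\big). \tag{5.1}$$
*If $\theta_n\le M\alpha^n$ for all $n$, where $0<\alpha<1$, then*
$$\Delta_k\le Md_k\tilde W_kW_k,\qquad\text{where } W=\sum_a\alpha^au_a=(D-\alpha A)^{-1}\gamma. \tag{5.2}$$

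*Proof.* Put $\delta A=\tilde A-A$ and $\delta D=\tilde D-D$. Then $\tilde P-P=\tilde D^{-1}(\delta A-\delta D\,P)$. The usual telescoping identity [3, Proposition 3.1] gives
$$\tilde P^n-P^n=\sum_{a+c=n-1}\tilde P^a(\tilde P-P)P^c=\sum_{a+c=n-1}\tilde K_a\big(\delta A\,K_c-\delta D\,K_{c+1}\big)D. \tag{5.3}$$
Entrywise, $|\delta A|+|\delta D|\le\gamma\gamma^T$. Together with (2.2), this proves (5.1).

For (5.2), put $K=\sum_c\alpha^cK_c$. Both $\sum_c\alpha^{c+1}K_c$ and $\sum_c\alpha^{c+1}K_{c+1}$ are entrywise at most $K$. Hence (5.3) gives
$$\Delta_k\le Md_k\big(\tilde K(|\delta A|+|\delta D|)K\big)_{kk}\le Md_k\tilde W_kW_k .\qquad∎$$

This already gives an inverse-square law with small constants for the two standard functions.

**Corollary 5.2.** *If $\theta_n\le M\alpha^n$ for all $n$, where $0<\alpha<1$, then*
$$\sum_{k\in V}\sqrt{\Delta_k}\le \frac{2m\sqrt M}{1-\alpha}.$$
*In particular, at most $4\sqrt2\,m/\sqrt\varepsilon$ nodes change their $\exp$-centrality by $\varepsilon$ or more.*

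*Proof.* Since $\tilde d_k\ge1$, (5.2) gives $\Delta_k\le M(d_kW_k)(\tilde d_k\tilde W_k)$. Each of the two factors has sum at most $2m/(1-\alpha)$ over $k$. Apply the Cauchy–Schwarz inequality. For the exponential, take $M=2$ and $\alpha=1/2$. ∎

For general $f$ the answer is given by
$$\Phi_f(x)=x\sum_{n\ge2}\theta_n\min\{1,nx\},\qquad 0<x\le1 .$$

**Theorem 5.3.** *There is an absolute constant $C$ such that, for every $f$ as in (2.1) and all $j\ge m$,*
$$\tfrac1{640}\,\Phi_f(m/j)\le\sigma_f(m,j,1)\le C\,\Phi_f(m/j).$$

*Proof.* The lower bound is proved in Section 6.1. For the upper bound, let $x=m/j$. The terms $n=0,1$ do not contribute to $\Delta_k$. Split the remaining terms of $f$ into $f_1+f_2$, where $f_1$ contains those with $n\le1/x$. Then
$$\Phi_f(x)=x^2f_1'(1)+xf_2(1). \tag{5.4}$$

Suppose that $f_1\ne0$, and apply (5.1) to $f_1$. We use
$$\tilde u_a(u_c+u_{c+1})\le\tilde u_a^2+\tfrac12u_c^2+\tfrac12u_{c+1}^2,$$
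and the fact that the weights $\theta_{a+c+1}$ have total sum $f_1'(1)$. This gives
$$\Delta_k(f_1)\le f_1'(1)\,d_k\big(\tilde U_k^2+U_k^2\big),$$
where $U$ and $\tilde U$ are quadratic means of the $u_a$ and of the $\tilde u_a$, as in Lemma 4.2.

Group the nodes according to $4^i\le d_k<4^{i+1}$. For $\lambda>0$, Lemma 4.2 gives
$$\#\{k:\sqrt{d_k}\,U_k>\lambda\}\le\sum_{i\ge0}4^{-i}\operatorname{vol}\{U>2^{-i-1}\lambda\}\le 8C_0m/\lambda .$$
The same bound holds for $\tilde U$ on $V_1$, where $\tilde d_k=d_k$. Take $\lambda=32C_0x$. Then all but at most $j/2$ nodes of $V_1$ satisfy
$$\Delta_k(f_1)\le2(32C_0)^2x^2f_1'(1).$$

By (4.2), fewer than $j/2$ nodes have $\Delta_k(f_2)>584\,xf_2(1)$. There are thus fewer than $j$ exceptional nodes in total, and (5.4) completes the proof. ∎

For example, the worst case is of order $x\min\{1,nx\}$ for the $n$-step return probability, $n\ge2$. It is of order $x\min\{1,Tx\}$ for the heat kernel $f(z)=e^{T(z-1)}$, uniformly in $T\ge1$. In both cases the law changes from $1/j$ to $1/j^2$ when $j/m$ reaches the typical length of the walks.

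Communicabilities obey the same law with a different argument.

**Theorem 5.4.** *For every $f$ as in (2.1) and all $j\ge m$,*
$$\tfrac1{640}\,\Phi_f\big(\sqrt{m/j}\big)\le\sigma^{\rm com}_f(m,j)\le35\,\Phi_f\big(\sqrt{m/j}\big).$$

*Proof.* The lower bound is again in Section 6.1. Let $x=\sqrt{m/j}$ and split $f$ as above. The terms $n=0,1$ do not contribute on $V_1\times V_1$. For $k,\ell\in V_1$, (2.2) and (5.3) give
$$|(\tilde{\mathcal A}^n-\mathcal A^n)_{k\ell}|\le\tilde d_kd_\ell\sum_{a+c=n-1}\big(\tilde K_a(|\delta A|K_c+|\delta D|K_{c+1})\big)_{k\ell}.$$
We have $\sum_k\tilde d_k(\tilde K_a)_{ks}=1$ and $\sum_\ell(K_c)_{s\ell}d_\ell=1$. The entries of $|\delta A|+|\delta D|$ sum to at most $4m$. Hence the sum of $\Delta_{k\ell}(f_1)$ over $V_1\times V_1$ is at most $4mf_1'(1)$. So fewer than $j/2$ pairs have $\Delta_{k\ell}(f_1)>8x^2f_1'(1)$.

The squared Frobenius norm is at most the product of the spectral and trace norms. By (4.2),
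$$\sum_{k,\ell}\Delta_{k\ell}(f_2)^2\le584\,m\,f_2(1)^2 .$$
So fewer than $j/2$ pairs have $\Delta_{k\ell}(f_2)>35xf_2(1)$. We conclude by (5.4). ∎

### 5.2. Combining number and distance

For $0<\alpha<1$ and $b\ge1$, let $q=q(\alpha,b)$ be the smaller root of
$$(1+b)\,q=\alpha\,(1+bq^2). \tag{5.5}$$
When $b$ is an integer, consider the random walk on the infinite $(b+1)$-regular tree. Then $q$ is the generating function, at $\alpha$, of the time this walk needs to reach a given neighbor.

**Lemma 5.5.** *We have $bq^2\le\min\{\alpha^2,1/b\}$. Moreover, there are $p\in(1,2]$ and $\tau\ge1$ with $b^{-2/p}\tau^{-2}=q^2$ such that*
$$B(\zeta;v,w)=v^p+w^p-\alpha\big(\zeta\,vw^{p-1}+\zeta^{-1}wv^{p-1}\big)$$
*satisfies, for all $v,w\ge0$,*
$$B(\tau;v,w)\ge0,\qquad B(\zeta;v,w)\ge\tfrac{1-\alpha}2(v^p+w^p)\quad\text{for }\zeta\in\big\{1,\tfrac{1+\tau}2\big\}.$$

*Proof.* Let $\chi(y)=\operatorname{arccosh}(\alpha^{-1}\cosh y)$ and $t=\frac12\log b$. The roots of (5.5) are $b^{-1/2}e^{\pm\chi(t)}$, so $bq^2=e^{-2\chi(t)}$. The first claim follows from $\chi(t)\ge t$ and $e^{\chi(t)}\ge1/\alpha$.

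The derivative
$$\chi'(y)=\frac{\sinh y}{\sqrt{\sinh^2y+1-\alpha^2}}$$
is increasing, so $\chi$ is convex. Put
$$\kappa=\chi'(t)\in[0,1),\qquad p=\frac2{1+\kappa},\qquad \log\tau=\chi(t)-\kappa t\ge0 .$$
Then $b^{-2/p}\tau^{-2}=b^{-1}e^{-2\chi(t)}=q^2$. By convexity and evenness, $\log\tau+\kappa|y|\le\chi(y)$ for all real $y$.

The bounds on $B$ are trivial if $vw=0$. Otherwise, by homogeneity, assume $v^p=e^y$ and $w^p=e^{-y}$. Then
$$B(\zeta;v,w)=2\cosh y-2\alpha\cosh(\log\zeta+\kappa y).$$
This is nonnegative for $\zeta=\tau$, and it is at least $(1-\alpha)(v^p+w^p)$ for $\zeta=1$. Since $B$ is concave in $\zeta$, the bound at the midpoint follows. ∎

**Theorem 5.6.** *Let $\theta_n\le M\alpha^n$ for all $n$, where $0<\alpha<1$. Let $j\ge m$, $r\ge1$ and $b=(j/m)^{1/r}$. Then*
$$\sigma_f(m,j,r)\le\frac{64M}{(1-\alpha)^2}\,q(\alpha,b)^{2r}.$$

*Proof.* Take $p$ and $\tau$ from Lemma 5.5. Pass from $G$ to $\tilde G$ one edge at a time, making all insertions first. No intermediate graph has an isolated node. All of them have the same distances to $S$, since every changed edge has both endpoints in $S$. Define
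$$\omega_k=\tau^{\operatorname{dist}(k,S)}\quad(k\notin V_r),\qquad \omega_k=\tau^{r-1}\,\frac{1+\tau}2\quad(k\in V_r).$$

Consider one step, in which the edge $\{s,s'\}$ is changed. Let $\gamma$ be the indicator vector of $\{s,s'\}$. In either of the two graphs of this step, the vector $W$ of (5.2) satisfies $0\le W\le1/(1-\alpha)$ and
$$d_kW_k-\alpha\sum_{\ell\sim k}W_\ell=\gamma_k .$$
Put $v_k=\omega_kW_k$. Multiply the equation by $\omega_kv_k^{p-1}$ and sum over $k$. Since $\omega=1$ on $S$, we obtain
$$\sum_{\{k,\ell\}}B(\omega_k/\omega_\ell;v_\ell,v_k)=W_s^{p-1}+W_{s'}^{p-1}\le2(1-\alpha)^{1-p}.$$
The sum is over the edges, each oriented so that $k$ is at least as far from $S$ as $\ell$.

The ratio $\omega_k/\omega_\ell$ is $1$ or $(1+\tau)/2$ on the edges that meet $V_r$. It is $1$ or $\tau$ on the other edges. By Lemma 5.5, the left side is at least $\frac{1-\alpha}2\sum_{k\in V_r}d_kv_k^p$. Since $\omega_k\ge\tau^r/2$ on $V_r$,
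$$\sum_{k\in V_r}d_kW_k^p\le4\Lambda^p,\qquad \Lambda=\frac{2\tau^{-r}}{1-\alpha}.$$
The same holds for $\tilde W$, and the degrees in $V_r$ do not change. We now use (5.2), the inequality $d_k^{p/2}\le d_k$, and the Cauchy–Schwarz inequality. They show that the variations in this step satisfy
$$\sum_{k\in V_r}\Delta_k^{p/2}\le4(M\Lambda^2)^{p/2}.$$

The function $y\mapsto y^{p/2}$ is subadditive. So the total variations satisfy the same bound multiplied by $m$. The $j$-th largest of them is therefore at most
$$(4m/j)^{2/p}M\Lambda^2\le\frac{64M}{(1-\alpha)^2}\big(b^{-2/p}\tau^{-2}\big)^r=\frac{64M}{(1-\alpha)^2}\,q^{2r}.\qquad∎$$

The bound can be read in terms of conformal maps. Let $\phi_b$ map the exterior of $[-\rho_b,\rho_b]$, with $\rho_b=2\sqrt b/(1+b)$, onto the exterior of the unit disk, fixing infinity. Then
$$q^{2r}=\frac mj\,|\phi_b(1/\alpha)|^{-2r}.$$
The Faber polynomial rate of [12] is the case $b=1$, where the interval is $[-1,1]$. Allowing $j-1$ exceptional nodes thus gains a factor $m/j$. It also shrinks $[-1,1]$ to the spectrum of a tree with branching number $b$.

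**Corollary 5.7.** *For all $j\ge m$ and $r\ge1$, with $b=(j/m)^{1/r}$,*
$$\frac1{84}\cdot\frac{1}{(2r)!\,(1+b)^{2r}}\le\sigma_{\exp}(m,j,r)\le423\cdot\frac{1}{(2r)!\,(1+b)^{2r}} .$$

*Proof.* Apply Theorem 5.6 with $\alpha=1/(2r)$ and $M=\max_n(2r)^n/n!=(2r)^{2r}/(2r)!$. By (5.5) and Lemma 5.5, $q\le\alpha(1+\alpha^2)/(1+b)$. Finally, $(1+\alpha^2)^{2r}\le\sqrt e$ and $(1-\alpha)^{-2}\le4$. The lower bound is proved in Section 6.2. ∎

For $b=1$ this is smaller than (3.1) only by a factor of order $\sqrt r$. For $b>1$ it gains the further factor $(2/(1+b))^{2r}$.

**Corollary 5.8.** *For $0<\alpha<1$ and all $j\ge m$ and $r\ge1$, with $b=(j/m)^{1/r}$,*
$$\tfrac1{12}\,e^{-9/(1-\alpha^2)}\,q(\alpha,b)^{2r}\le\sigma_{R_\alpha}(m,j,r)\le\frac{64}{(1-\alpha)^2}\,q(\alpha,b)^{2r}.$$

*Proof.* The upper bound is Theorem 5.6 with $M=1$. The lower bound is proved in Section 6.2. ∎

### 5.3. Weights, directions and the adjacency matrix

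The inverse-square law depends on the graph being both unweighted and undirected.

**Proposition 5.9.** *Let $f$ be as in (2.1).*

1. *Allow positive edge weights, and let at most $m$ edges be added, removed or reweighted. For $j\ge m$, the worst case of the $j$-th largest $\Delta_k$, $k\in V_1$, lies between $\frac1{64}$ and $292$ times $\frac mj\sum_{n\ge2}\theta_n$.*
2. *For every $j$ there is an unweighted directed graph in which inserting one arc changes $f(P)_{kk}$ by at least $\theta_3/(2j)$ at $j$ untouched nodes. Here $P$ is normalized by the out-degrees.*

*Proof.* The estimate (4.2) remains valid with weights. Applied to $f-\theta_0-\theta_1z$, it gives the upper bound in 1. The lower bound is in Section 6.1.

For 2, take the arcs $s\to s'$ and $s'\to k_i\to s$ for $i=1,\dots,j$, together with a separate directed 2-cycle. Insert an arc from $s$ to that cycle. No closed walk gains probability, and $(P^3)_{k_ik_i}$ drops from $1/j$ to $1/(2j)$. ∎

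On the other hand, the upper bounds for centralities extend to the ordinary adjacency matrix when the degrees are bounded.

**Proposition 5.10.** *Let all degrees of $G$ and of its $m$-edge perturbation $\tilde G$ be at most $d_*$, and let $f_*(z)=f(d_*z)$ satisfy (2.1). Then the $j$-th largest of the numbers $|f(\tilde A)_{kk}-f(A)_{kk}|$, $k\in V_r$, is at most $\sigma_{f_*}(3m,j,r)$.*

*Proof.* Give each node $k$ its own $d_*$ sinks. Join it to the first $d_*-d_k$ of them in $G$, and to the first $d_*-\tilde d_k$ of them in $\tilde G$. The enlarged graphs differ in at most $3m$ edges. The original nodes keep their distances to the set of touched nodes, and they all have degree $d_*$. The killed walks therefore have transition matrices $A/d_*$ and $\tilde A/d_*$. Let $L\to\infty$. ∎

## 6. Extremal examples

All computations in this section are made in the limit described in Section 3.

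### 6.1. Windmills

Let $0<x\le1$ and $\nu=\lceil1/x\rceil$. A windmill consists of $\nu$ triangles sharing a hub $s$. Its other $2\nu$ nodes form the rim. Let $G$ consist of $m$ disjoint windmills and a separate sink. To obtain $\tilde G$, join each hub to the sink. In $\tilde G$ the walk survives each visit to a hub with probability $\varrho=2\nu/(2\nu+1)$.

Let $k,\ell$ be rim nodes of the same windmill, and let $n\ge2$. Let $(X_a)$ be the walk in $G$ started at $k$, and let $Y$ count its visits to $s$ at times $1,\dots,n-1$. After a visit to $s$, all rim nodes are equally likely. Hence
$$(P^n-\tilde P^n)_{k\ell}=\frac1{2\nu}\,\mathbb E\big[(1-\varrho^Y)\mathbf 1_{X_n\ne s}\big]\ge\frac{1-\varrho^n}{2\nu n}\,\mathbb E\big[Y\mathbf 1_{X_n\ne s}\big],$$
where the inequality uses the concavity of $y\mapsto1-\varrho^y$. For $a,c\ge1$,
$$\mathbb P_k(X_a=s)=\tfrac13\big(1-(-\tfrac12)^a\big)\ge\tfrac14,\qquad \mathbb P_s(X_c\ne s)=\tfrac23\big(1-(-\tfrac12)^c\big)\ge\tfrac12 .$$
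So the last expectation is at least $(n-1)/8\ge n/16$. All rim nodes have equal degree, and $\nu\le2/x$. By (2.2),
$$\Delta_{k\ell}\ge\frac x{64}\sum_{n\ge2}\theta_n(1-\varrho^n). \tag{6.1}$$
Since $2\nu+1\le5/x$, we have $1-\varrho^n\ge1-e^{-nx/5}\ge\frac1{10}\min\{1,nx\}$. Thus $\Delta_{k\ell}\ge\Phi_f(x)/640$.

For $x=m/j$ there are at least $j$ rim nodes, which gives the lower bound in Theorem 5.3. For $x=\sqrt{m/j}$ there are at least $j$ pairs $(k,\ell)$, which gives the lower bound in Theorem 5.4. If weights are allowed, let the common weight of the windmill edges tend to zero. Then $\varrho\to0$ in (6.1), which gives the lower bound in Proposition 5.9.

### 6.2. Layered networks

Let $b=(j/m)^{1/r}$. We need a graph that imitates a tree with branching number $b$, although $b$ need not be an integer. Define
$$\nu_i=\big\lceil b^{\lceil i/2\rceil}\big\rceil\quad(i\ge-1),\qquad b_i=\frac{\nu_{i+1}}{\nu_{i-1}},\qquad \xi_i=\log\frac{b_i}b\quad(i\ge0).$$

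**Lemma 6.1.** *We have $0\le\sum_{i<I}\xi_i\le2\log2$ for every $I\ge0$, and $\sum_{i\ge0}\xi_i^2\le5$.*

*Proof.* The first sum equals $\log(\nu_{I-1}\nu_I/b^I)$, which lies in $[0,2\log2]$.

For the second sum we may assume $b>1$. Put $\eta_l=\log(\lceil b^l\rceil/b^l)$. Then
$$\eta_0=0,\qquad 0\le\eta_l\le\min\{\log2,\,b^{-l}\},\qquad \eta_l-\eta_{l+1}\le\log b .$$
Moreover $\xi_{2l}=\xi_{2l+1}=\eta_{l+1}-\eta_l$. For every $I$,
$$\sum_{l<I}(\eta_{l+1}-\eta_l)^2=\eta_I^2+2\sum_{l<I}\eta_l(\eta_l-\eta_{l+1})\le\log^22+\frac{2\log b}{b-1}\le\frac52 .\qquad∎$$

Take layers $0,\dots,r-1$ of sizes $\nu_0,\dots,\nu_{r-1}$, and join consecutive layers completely. Layer 0 is a single root $s$. Attach $\nu_r$ leaves to each node of layer $r-1$; these leaves form layer $r$. Let $G$ consist of $m$ copies of this graph and two adjacent sinks, with every root joined to the first sink. To obtain $\tilde G$, join every root to the second sink as well. Both graphs are connected. The last layers contain $m\nu_{r-1}\nu_r\ge j$ leaves, all at distance $r$ from $S$.

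From layer $i$, with $1\le i<r$, the walk moves towards the root with probability $1/(1+b_i)$. Let $\varphi_a$ be the probability that the walk from a leaf $k$ of layer $r$ first reaches the root at time $a$.

The perturbation raises the degree of the root from $b_0+1$ to $b_0+2$. So no closed walk at $k$ gains probability. Keep only the closed walks that visit the root exactly once. By reversibility and $d_k=1$, they contribute $\sum_{a,c}\theta_{a+c}\varphi_a\varphi_c/d_s$ to $f(P)_{kk}$. Therefore
$$\Delta_k\ge\frac1{(b_0+1)(b_0+2)}\sum_{a,c}\theta_{a+c}\,\varphi_a\varphi_c. \tag{6.2}$$
We also use the bound
$$\log(1+b_i)\le\log(1+b)+\frac b{1+b}\,\xi_i+\frac{\xi_i^2}8, \tag{6.3}$$
which holds because $\xi\mapsto\log(1+be^\xi)$ has second derivative at most $1/4$.

**The exponential.** Keep only the term $a=c=r$ in (6.2), and note that $\varphi_r=\prod_{i=1}^{r-1}(1+b_i)^{-1}$. By (6.3) and Lemma 6.1,
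$$\Delta_k\ge\frac{2}{3\,(2r)!}\prod_{i=0}^{r-1}(1+b_i)^{-2}\ge\frac23\cdot\frac{(1+b)^{-2r}}{16\,e^{5/4}\,(2r)!}\ge\frac{(1+b)^{-2r}}{84\,(2r)!}.$$
This completes the proof of Corollary 5.7.

**The resolvent.** Here the sum in (6.2) equals $F^2$, where $F=\sum_a\alpha^a\varphi_a$. We have $F=F_1\cdots F_r$, where $F_i$ is the generating function of the passage time from layer $i$ to layer $i-1$. These satisfy
$$F_r=\alpha,\qquad F_i=\frac{\alpha}{1+b_i-\alpha b_iF_{i+1}}\quad(1\le i<r).$$
The recursion is increasing in $F_{i+1}$, and any passage generating function is at most $\alpha$. Hence $F\ge\alpha F^\infty$. Here $F^\infty$ is the generating function of the passage time from $r-1$ to $0$ for the chain on the nonnegative integers that steps down with probability $1/(1+b_i)$ at every $i\ge1$, and steps up otherwise.

Put $\beta=bq^2\le\alpha^2$. Consider a reference chain, started at $r-1$ and stopped at $0$. It steps down and up with probabilities
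$$\frac1{1+\beta}=\frac{\alpha}{(1+b)q},\qquad \frac\beta{1+\beta}=\frac{\alpha bq}{1+b}.$$
Let $Y_i$ count its visits to $i$, and let $Y_i^+$ count its upward steps from $i$. Comparing the weights of each path gives
$$F^\infty=q^{r-1}\,\mathbb E\,e^{Z},\qquad Z=\sum_{i\ge1}\Big(Y_i^+\xi_i-Y_i\log\frac{1+b_i}{1+b}\Big).$$
Let $N_i=\mathbb EY_i$, so that $\mathbb EY_i^+=\beta N_i/(1+\beta)$. Counting the crossings between $i-1$ and $i$ gives
$$N_i=\beta N_{i-1}+(1+\beta)\mathbf 1_{i\le r-1},\qquad N_0=0 .$$
Thus $N_i$ first increases and then decreases to zero, and it is at most $\Gamma=2/(1-\alpha^2)$.

The superlevel sets of $(N_i)$ are intervals. By Lemma 6.1, the sum of the $\xi_i$ over any interval has modulus at most $2\log2$. Therefore $|\sum_iN_i\xi_i|\le2\Gamma\log2$. By (6.3),
$$\mathbb EZ\ge\Big(\frac\beta{1+\beta}-\frac b{1+b}\Big)\sum_iN_i\xi_i-\frac18\sum_iN_i\xi_i^2\ge-\Big(2\log2+\frac58\Big)\Gamma\ge-2.1\,\Gamma .$$
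From (5.5) and $\beta\le1/b$ we get $\alpha\ge bq$. Jensen's inequality now gives $F\ge bq^re^{-2.1\Gamma}$. Since $b_0\le b+1$, (6.2) yields
$$\Delta_k\ge\frac{b^2}{(b+2)(b+3)}\,e^{-4.2\Gamma}q^{2r}\ge\tfrac1{12}\,e^{-9/(1-\alpha^2)}q^{2r}.$$
This completes the proof of Corollary 5.8.

## 7. Conclusion

In an unweighted undirected network, the indices built on the normalized adjacency matrix are stable for a reason that does not involve distance: a perturbation cannot be felt strongly by many nodes at once. For the exponential and the resolvent, the sorted centrality variations obey an inverse-square law. Distance and number then combine through the single parameter $b=(j/m)^{1/r}$, and the resulting bounds are attained up to constants by connected networks.

The results are worst-case statements. They bound the number of exceptional nodes but do not locate them, and the constants have not been optimized. Three points remain open:

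* For general $f$ and $r\ge2$, we have not determined the exact order of $\sigma_f(m,j,r)$.
* The lower bounds in Theorems 5.3 and 5.4 use graphs that are disconnected before the perturbation. We do not know whether connected graphs attain them uniformly in $f$.
* For the ordinary adjacency matrix, Proposition 5.10 gives only an upper bound.
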